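# HOW MANY PROJECTIONS DOES AN INDEPENDENCE TEST NEED IN HIGH DIMENSION?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel projection independence test of Chen and Xu sees two $p$-dimensional vectors only through $k$ sparse projections of each. We ask how much power any test can extract from $k$ projections, however they are chosen. For noisy coordinate-wise dependence with normal margins and an unknown pairing, we find the exact answer when $k\to\infty$ and $k^2=o(p)$. With $n$ observations, the minimax power at level $\alpha$ tends to $1-(1-\alpha)e^{-\lambda}$, where $\lambda$ is the limit of $(k^2/p)\{\kappa n/(4\log k)\}^{1/\ell}$. The integer $\ell$ and the constant $\kappa$ are explicit functionals of the dependence. An optimal design reads single coordinates of one vector and pools many coordinates of the other. Sparse Gaussian projections with unequal sparsity parameters attain the optimal order of sample size. With equal parameters, every test loses a polynomial factor against even link functions, and the exponent of this factor can be arbitrarily large.

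*Key words and phrases:* Hermite expansion, high dimension, independence test, minimax power, sparse random projections.

## 1. Introduction

Let $X$ and $Y$ be random vectors in $\mathbb R^p$. From $n$ independent copies of $(X,Y)$, we wish to test

$$\mathrm H_0:P_{XY}=P_XP_Y\quad\text{against}\quad \mathrm H_1:P_{XY}\ne P_XP_Y.\tag{1.1}$$

Distance covariance (Székely et al. (2007)) and the Hilbert–Schmidt independence criterion, or HSIC (Gretton et al. (2007)), are consistent for fixed $p$. When $p$ grows quickly, they respond mainly to linear dependence (Zhu et al. (2020), Chakraborty and Zhang (2021)). Other tests work with one-dimensional projections (Zhu et al. (2017), Huang and Huo (2017)). Chen and Xu made the projections sparse. They analyzed the resulting kernel projection independence criterion (KPIC) under alternatives $Y_i=g_i(X_i)$ with even $g_i$, where all cross-covariances vanish.

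Their tuning rule gives both vectors the same sparsity. It comes from a population quantity that averages over all projections, whereas the test uses only $k$ of them. This leaves two questions. What is the best power available from $k$ projections? Should the two vectors be projected in the same way?

The closest earlier work concerns linear dependence or uncompressed data. Dasarathy et al. (2013) recover a cross-covariance matrix with boundedly many nonzero entries per row and column from its population sketch, using $k=O(p^{1/2}\log p)$. Ramdas et al. (2016) and Dagan and Shamir (2018) give lower bounds for detecting correlations, the latter under memory and communication constraints. Without compression, detecting an unknown pairing is the broken sample problem (Bai and Hsing (2005), Jiao et al. (2025)). For binary vectors with a known pairing, Cung et al. (2026) show that using the same linear sketch on both sides is optimal. We know of no earlier tradeoff between $n$ and $k$ for nonlinear dependence that holds over all choices of projections.

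Our contributions are as follows.

- We determine the limiting minimax power over all projections and all tests. The required sample size has order $(p/k^2)^\ell\log k$, and we obtain the exact constant for every target power.
- We attain this power with an asymmetric design and a statistic whose size is controlled over the whole of $\mathrm H_0$.
- We show that the projections of KPIC attain the optimal order when their sparsities differ. With equal sparsities, the exponent $\ell$ is replaced by an explicit $r/2\ge\ell$. For even links, $\ell=1$ and $r\ge3$.

Section 2 recalls KPIC. Section 3 introduces the model and the test. Section 4 states the results, and Section 5 gives examples. All proofs are in the Supplementary Material below.

**Notation.** We write $h_0,h_1,\ldots$ for the orthonormal Hermite polynomials and $\Phi$ for the standard normal distribution function. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The total variation norm of a signed measure is $\|\cdot\|_1$. We put $[p]=\{1,\ldots,p\}$. Limits are taken as $p\to\infty$, with $n$ and $k$ depending on $p$.

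## 2. Overview of KPIC

Let $A$ and $B$ be $k\times p$ matrices with independent entries. An entry of $A$ is standard normal with probability $\gamma_1$ and zero otherwise. The entries of $B$ are defined likewise with $\gamma_2$. We call this the *sparse Gaussian design*. KPIC is the expected HSIC between $(AX)_1$ and $(BY)_1$. Its estimator averages the sample HSIC over the $k$ pairs $((AX)_s,(BY)_s)$. Chen and Xu take $\gamma_1=\gamma_2$, with $\gamma_1p\to\infty$.

More generally, a *design* is any pair $(A,B)$ of $k\times p$ matrices, possibly random, that is independent of the sample. A *$k$-projection test* consists of a design and a possibly randomized decision based on $A$, $B$ and the $n$ copies of $(AX,BY)$. The KPIC test is of this form, for any kernel and any bandwidth computed from the projected data.

## 3. The Model and the Proposed Test

### 3.1 Coordinate-wise alternatives

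Fix a pair $(\xi,\eta)$ of standard normal variables that are not independent. Their joint law is otherwise arbitrary, and $\eta$ may be a function of $\xi$. Fix $\rho\in(0,1)$ and put $\sigma^2=1-\rho^2$. Let $F$ be the law of

$$(\xi^*,\eta^*)=\rho(\xi,\eta)+\sigma(Z,Z'),$$

where $(Z,Z')\sim N(0,I_2)$ is independent noise. The noise level may be arbitrarily small.

Let $\theta=(\pi,\varepsilon,\varepsilon')$ consist of a permutation of $[p]$ and two sign vectors. Under $P_\theta$,

$$(\varepsilon_iX_i,\ \varepsilon_i'Y_{\pi(i)}),\quad i\in[p],\quad\text{are independent with law }F.\tag{3.1}$$

The parameter $\theta$ expresses the symmetry of the sparse Gaussian design: the KPIC test has the same power at every $\theta$. For fixed $\alpha\in(0,1)$, define

$$\beta^*_{n,k}=\sup_\phi\min_\theta E_\theta\phi,$$

where $\phi$ ranges over all $k$-projection tests of level $\alpha$ for (1.1).

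For $a,b\ge1$, let $c_{ab}=E\{h_a(\xi^*)h_b(\eta^*)\}$. These coefficients are not all zero. Define

$$\ell=\min\{a\wedge b:c_{ab}\ne0\},\qquad r=\min\{a+b:c_{ab}\ne0\},\qquad \kappa=\max\Big\{\sum_ac_{a\ell}^2,\ \sum_bc_{\ell b}^2\Big\}.$$

Thus $\ell$ is the lowest order at which a conditional moment of one variable, given the other, is nonconstant. In the terminology of Damian et al. (2024), it is the smaller of the two generative exponents of $F$. Exchanging $X$ and $Y$ if necessary, we assume that

$$\kappa=\sum_ac_{a\ell}^2=\operatorname{var}\big[E\{h_\ell(\eta^*)\mid\xi^*\}\big].$$

### 3.2 The proposed statistic

Scale each nonzero row of $A$ and $B$ to unit length. Divide the line into $D\ge2$ intervals of equal standard normal probability. For $s,t\in[k]$, let $(\hat p_{ij})$ be the resulting $D\times D$ table of relative frequencies of $((AX)_s,(BY)_t)$. Set

$$T_{st}=n\sum_{i,j}\hat p_{ij}\log\frac{\hat p_{ij}}{\hat p_{i\cdot}\hat p_{\cdot j}},\qquad \phi_D=\mathbb I\Big\{\max_{s,t}T_{st}>2\log k+D^2\log\log k\Big\}.$$

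The test examines all $k^2$ pairs of projections, at a cost of $O(nk^2)$ after projecting.

The *pooled design* with block size $N\le p/k$ is defined as follows. The vector $AX$ consists of $k$ distinct coordinates of $X$. The vector $BY$ consists of the sums of $Y$ over $k$ disjoint blocks of $N$ coordinates, chosen uniformly at random. Random pooling of this kind is familiar from sketching (Charikar et al. (2002)).

## 4. Asymptotic Properties

### 4.1 The size

**Proposition 1.** *For fixed $D$, the rejection probability of $\phi_D$ is $O(1/\log k)$ as $k\to\infty$, uniformly over $n$, $p$, all designs and all laws in $\mathrm H_0$.*

### 4.2 Power analysis

Put

$$\lambda_n=\frac{k^2}{p}\Big(\frac{\kappa n}{4\log k}\Big)^{1/\ell}.$$

**Theorem 1.** *Suppose that $k\to\infty$, $k^2/p\to0$ and $\lambda_n\to\lambda\in[0,\infty]$. Then*

$$\beta^*_{n,k}\to1-(1-\alpha)e^{-\lambda}.\tag{4.1}$$

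*Moreover, let $0<\lambda'<\lambda$ and use the pooled design with $N=\lfloor\lambda'p/k^2\rfloor$. For every sufficiently large fixed $D$,*

$$\liminf\ \min_\theta E_\theta\phi_D\ge1-e^{-\lambda'}.\tag{4.2}$$

The formula has a simple interpretation. A coordinate of $X$ whose partner lies in a block of size $N$ produces a noncentrality of about $\kappa nN^{-\ell}$. This stands out among $k^2$ pairs once it exceeds $4\log k$. With the largest such blocks, the number of partners captured is approximately Poisson with mean $\lambda$. The main content of the theorem is that no other design does better, including designs that accumulate many individually weak signals.

With $p^{1/2}$ projections, the required sample size becomes logarithmic.

**Corollary 1.** *Let $p^{1/2}\le k\le p^{1-\epsilon}$ for some fixed $\epsilon>0$. Then $\beta^*_{n,k}\to\alpha$ if $n/\log p\to0$, and $\beta^*_{n,k}\to1$ if $n/\log p\to\infty$.*

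### 4.3 The sparsity parameters

**Theorem 2.** *Use the sparse Gaussian design, with $k\to\infty$ and $k^2/p\to0$. For each $\beta<1$, there are constants $C,C',D$ such that $\liminf\min_\theta E_\theta\phi_D\ge\beta$ in each of the following cases:*

*(i) $\gamma_1=1/p$, $\gamma_2=C/k^2$ and $n\ge C'(p/k^2)^\ell\log k$;*

*(ii) $\gamma_1=\gamma_2=\{C/(k^2p)\}^{1/2}$ and $n\ge C'(p/k^2)^{r/2}\log k$.*

*Conversely, suppose that $k\le p^{1/2-\epsilon}$ for some fixed $\epsilon>0$, and that*

$$n\le(p/k^2)^{r/2}(\log p)^{-2r}.\tag{4.3}$$

*Then, for every sequence $\gamma_1=\gamma_2\in(0,1]$, every level-$\alpha$ test using this design satisfies $\min_\theta E_\theta\phi\le\alpha+o(1)$.*

In particular, under (4.3) no kernel or common sparsity gives a level-$\alpha$ KPIC test nontrivial power. The tuning in (i) has $\gamma_1p=1$, outside the range considered by Chen and Xu.

**Remark 1.** The impossibility statements use the level constraint only at $N(0,I_{2p})$, and they allow the test to know $F$. Some restriction on the margins is necessary, because one generic projection determines a vector that takes finitely many values. Our proofs do not cover $\rho=1$, designs chosen from the data, or designs that change between observations. The choice of block size and of the vector to pool uses knowledge of $F$.

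## 5. Examples

**Example 5.1.** Let $\eta=g(\xi)$, with Hermite expansion $g=\sum_ag_ah_a$. Then $c_{a1}=\rho^{a+1}g_a$, so $\ell=1$. If $g$ is even, then $c_{1b}=0$ for every $b$. Hence $r\ge3$ and $\kappa=\sum_a\rho^{2a+2}g_a^2$, and the optimal power is

$$1-(1-\alpha)\exp\Big(-\frac{\kappa nk^2}{4p\log k}\Big)+o(1).$$

Consider $g(x)=\Phi^{-1}\{2\Phi(|x|)-1\}$, the normal-score version of the link $\log|x|$ simulated by Chen and Xu. Since $g$ increases with $|x|$, we have $g_2>0$ and $r=3$. For $k\asymp p^{1/4}$, the optimal sample size has order $p^{1/2}\log p$. Equal sparsities require $p^{3/4}$, up to logarithmic factors.

**Example 5.2.** The gap can be arbitrarily large. Fix $R$. By Lyapunov's convexity theorem, $[0,\infty)$ splits into two sets that each carry half of every measure $h_a\,d\Phi$, $0\le a\le R$. Split each part in the same way, and continue indefinitely. The resulting binary digits define a uniform variable $W=W(|\xi|)$ with $E\{h_a(\xi)\mid W\}=0$ for $1\le a\le R$. Then $\eta=\Phi^{-1}(W)$ is an even function of $\xi$, with $\ell=1$ and $r\ge R+2$.

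**Example 5.3.** Let $\eta=\pm\xi$, with an independent fair sign. Then $\ell=2$, $r=4$ and $\kappa=\rho^8$. The optimal sample size has order $(p/k^2)^2\log k$, and equal sparsities attain it.

## Supplementary Material

Implicit constants may depend on $F$ and on other quantities declared fixed. They never depend on the design.

### S1. Hermite identities

Mehler's formula gives $c_{ab}=\rho^{a+b}E\{h_a(\xi)h_b(\eta)\}$, so $|c_{ab}|\le\rho^{a+b}$. Thus $1+\sum c_{ab}h_a\otimes h_b$ is square integrable under $N(0,I_2)$. It is the density of $F$ with respect to that law, because the two measures have the same moments and have all exponential moments.

For $x,y\in[-1,1]$, put

$$\psi(x,y)=\sum_{a,b\ge1}c_{ab}^2x^ay^b,\qquad \chi=\psi(1,1).$$

Then $|\psi(x,y)|\le\chi|xy|^\ell$. For $x,y\in[0,1]$,

$$\psi(x,x)\le\chi x^r,\qquad \psi(1,y)\ge\kappa y^\ell,\qquad \psi(x,y)\le(xy)^\ell\{\kappa+\chi(xy)^{1/2}\}.\tag{S1}$$

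For the last inequality, when $y\le x$, separate the terms with $b=\ell$ and use $y\le(xy)^{1/2}$. The other case is symmetric.

Let $u,v$ be vectors of norm at most one. Consider

$$(u\xi^*+N_1,\ v\eta^*+N_2),\qquad N_1\sim N(0,I-uu^\top),\quad N_2\sim N(0,I-vv^\top),\tag{S2}$$

with $N_1$, $N_2$ and $(\xi^*,\eta^*)$ independent. The density of (S2) relative to the standard normal law is the conditional expectation of the density of $F$, computed under independence. By Mehler's formula, it equals $1+\Delta_{u,v}$, where

$$\Delta_{u,v}(z,z')=\sum_{a,b\ge1}c_{ab}\|u\|^a\|v\|^b\,h_a\Big(\frac{u^\top z}{\|u\|}\Big)h_b\Big(\frac{v^\top z'}{\|v\|}\Big).$$

This is read as zero if $u$ or $v$ vanishes. With $E_0$ denoting standard normal expectation,

$$E_0\Delta_{u,v}=0,\qquad E_0\Delta_{u,v}\Delta_{u',v'}=\psi(u^\top u',v^\top v').\tag{S3}$$

This is a two-sided form of an identity used by Diakonikolas et al. (2017) and Damian et al. (2024).

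### S2. Proofs of Proposition 1 and (4.2)

*Proof of Proposition 1.* Condition on the design. Under $\mathrm H_0$, the true table $p^0$ is a product. Hence $T_{st}\le n\,\mathrm{KL}(\hat p\,\|\,p^0)$. For any multinomial law with $d$ cells, Agrawal (2020) proves that

$$P\{n\,\mathrm{KL}(\hat p\,\|\,p^0)\ge x\}\le e^{-x}\{ex/(d-1)\}^{d-1},\qquad x>d-1.$$

Take $d=D^2$ and $x=2\log k+D^2\log\log k$, and sum over the $k^2$ pairs. ∎

**Lemma 1.** *Fix $\epsilon>0$. The following holds for every sufficiently large fixed $D$. Suppose that $k\to\infty$ and that $((AX)_s,(BY)_t)$ has law (S2), with scalars $u,v$ satisfying*

$$\psi(u^2,v^2)\to0,\qquad n\psi(u^2,v^2)\ge(4+\epsilon)\log k.$$

*Then $P(\phi_D=1)\to1$.*

*Proof.* The set $\{(a,b):c_{ab}\ne0\}$ has finitely many minimal elements in the coordinate-wise order. Therefore $u^{2a}v^{2b}\le C\psi(u^2,v^2)$ throughout this set. The Hermite coefficients of $\Delta_{u,v}/\psi(u^2,v^2)^{1/2}$ are thus dominated by the square-summable array $C^{1/2}|c_{ab}|$. These functions consequently form a relatively compact subset of $L^2$.

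Let $\Pi_D$ denote averaging over the $D^2$ cells. It converges to the identity uniformly on compact subsets of $L^2$. For large $D$, we therefore have

$$n\|\Pi_D\Delta_{u,v}\|_{L^2}^2\ge(4+\epsilon/2)\log k.$$

The cell probabilities are $D^{-2}(1+\Pi_D\Delta_{u,v})$. They have uniform margins and tend to $D^{-2}$. Taylor's formula gives

$$2T_{st}=\{1+o_P(1)\}\,nD^2\sum_{i,j}(\hat p_{ij}-\hat p_{i\cdot}\hat p_{\cdot j})^2.$$

Each frequency has error $O_P(n^{-1/2})$, so

$$(2T_{st})^{1/2}=\{1+o_P(1)\}\big\{n^{1/2}\|\Pi_D\Delta_{u,v}\|_{L^2}+O_P(1)\big\}.$$

Thus $T_{st}$ exceeds the threshold with probability tending to one. ∎

*Proof of (4.2).* For any $\theta$, the probability that none of the $k$ selected coordinates has its partner in a block is at most $(1-kN/p)^k\to e^{-\lambda'}$. If a partner is captured, the corresponding projections have law (S2) with $u^2=1$ and $v^2=1/N\to0$. By (S1),

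$$n\psi(1,1/N)\ge\kappa nN^{-\ell}\ge4(\lambda_n/\lambda')^\ell\log k.$$

Lemma 1 applies. ∎

### S3. Removing matched pairs

To bound the power of all tests, we remove the dependent pairs one at a time. Sorting the columns of a sketch by their norms follows Andoni et al. (2013). The truncated second moment in Lemma 4 is in the manner of Ingster (1997).

Fix a design. Enlarging a row space can only help a test, and changing its basis loses nothing. We may therefore assume $AA^\top=BB^\top=I_k$. Write $u_i$ and $v_j$ for the columns of $A$ and $B$. They have norm at most one, and

$$\sum_i\|u_i\|^2=\sum_{i,i'}(u_i^\top u_{i'})^2=k,$$

with the same identities for the $v_j$. The *weight* of a pair $e=(i,j)$ is $w_e=\|u_i\|^2\|v_j\|^2$. The weights sum to $k^2$.

Let $S\subset[p]^2$ be a partial matching. Couple the pairs in $S$ as in (3.1), with independent uniform signs shared by all $n$ observations. Let all other coordinates be independent standard normal. Denote the law of the projected sample by $Q_S$. Thus $Q_\varnothing$ is a null law. We identify a permutation with its matching.

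Let $\mathcal I$ and $\mathcal J$ be the indices of $X$ and $Y$ left free by $S$. Let $A_{\mathcal I}$ and $B_{\mathcal J}$ be the corresponding submatrices. Define

$$\Sigma=\sigma^2I_k+\rho^2A_{\mathcal I}A_{\mathcal I}^\top,\qquad \tilde u_i=\Sigma^{-1/2}u_i\quad(i\in\mathcal I),$$

and define $\tilde v_j$ similarly. Since $\sigma^2I_k\preceq\Sigma\preceq I_k$ and $A_{\mathcal I}A_{\mathcal I}^\top\preceq\Sigma$,

$$\|u_i\|\le\|\tilde u_i\|\le1\wedge\frac{\|u_i\|}{\sigma},\qquad \sum_{i\in\mathcal I}\|\tilde u_i\|^2\le k,\qquad \sum_{i,i'\in\mathcal I}(\tilde u_i^\top\tilde u_{i'})^2\le k\wedge\frac{\|A_{\mathcal I}^\top A_{\mathcal I}\|_F^2}{\sigma^4}.\tag{S4}$$

A *signed pair* $\mathbf e$ is a free pair $e=(i,j)$ together with two signs. Let $L_{\mathbf e}$ be the product over $n$ observations of $1+\Delta_{\pm\tilde u_i,\pm\tilde v_j}$, with those signs. Given masses $\nu(e)\ge0$ on the free pairs, put $\nu(\mathbf e)=\nu(e)/4$.

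**Lemma 2.** *We have*

$$\Big\|\sum_e\nu(e)(Q_{S\cup\{e\}}-Q_S)\Big\|_1\le E_0\Big|\sum_{\mathbf e}\nu(\mathbf e)(L_{\mathbf e}-1)\Big|.$$

*Proof.* For one observation, write

$$AX=\rho\sum_{i\notin\mathcal I}\varepsilon_i\xi_iu_i+\Big[\sigma\sum_{i\notin\mathcal I}Z_iu_i+\sum_{i\in\mathcal I}X_iu_i\Big],$$

and decompose $BY$ likewise. Jointly over the sample, the first terms are independent of the brackets. Their law does not change when a free pair is coupled. The projected sample is therefore obtained from the brackets through one Markov kernel, common to all the laws in question.

The displayed bracket has covariance $\Sigma$. After whitening, the two brackets are jointly standard normal under $Q_S$. Coupling $\mathbf e$ gives them law (S2) with vectors $\pm\tilde u_i$ and $\pm\tilde v_j$. The result follows because Markov kernels contract total variation. ∎

Define

$$G(x,y)=\frac14\sum_{\pm,\pm}\{1+\psi(\pm x,\pm y)\}^n-1.$$

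This is a power series in $x^2$ and $y^2$ with nonnegative coefficients, and every term is divisible by $x^2y^2$. Hence $G(x,y)/(xy)^2$ is nondecreasing in $|x|$ and $|y|$. For $0<z\le1$ and $x,y\in[-1,1]$, increasing the arguments to the boundary of the stated region gives

$$G(x,y)\le z^{-2}e^{n\chi z^\ell}x^2y^2\qquad\text{if }|xy|\le z,\tag{S5}$$

$$G(x,y)\le z^{-4}e^{n\chi z^r}x^2y^2\qquad\text{if }|x|\vee|y|\le z.\tag{S6}$$

The next lemma removes a large number of weak pairs.

**Lemma 3.** *Let $\mathcal W\subset[p]^2$. Suppose that $G(x,y)\le Mx^2y^2$ whenever*

$$|x|\le1\wedge\sigma^{-2}\|u_i\|\|u_{i'}\|,\qquad |y|\le1\wedge\sigma^{-2}\|v_j\|\|v_{j'}\|$$

*for some $(i,j),(i',j')\in\mathcal W$. Let $S$ be a matching with $|S|\le p/2$, and let $\pi$ be uniform among the permutations containing $S$. Then*

$$\big\|E[\mathbb I\{\pi\setminus S\subset\mathcal W\}(Q_\pi-Q_S)]\big\|_1\le\frac{2M^{1/2}k(1+\log k)}{\sigma^4p}.$$

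*Proof.* Put $p'=p-|S|$. List $\pi\setminus S$ in uniformly random order as $e_1,\ldots,e_{p'}$, and let $S_m=S\cup\{e_{m+1},\ldots,e_{p'}\}$. Then

$$Q_\pi-Q_S=\sum_{m=1}^{p'}(Q_{S_m\cup\{e_m\}}-Q_{S_m}).$$

The free sets $\mathcal I,\mathcal J$ of $S_m$ are independent uniform $m$-subsets of the free sets of $S$. Given $S_m$, the masses

$$\nu(e)=P(e_m=e,\ \pi\setminus S\subset\mathcal W\mid S_m)$$

are at most $m^{-2}$ and vanish outside $\mathcal W$. Apply Lemma 2, the Cauchy–Schwarz inequality, (S3) and (S4). The conditional contribution of the $m$th term has norm at most

$$\Big\{\sum_{e,e'}\nu(e)\nu(e')G(\tilde u_i^\top\tilde u_{i'},\tilde v_j^\top\tilde v_{j'})\Big\}^{1/2}\le\frac{M^{1/2}}{\sigma^4m^2}\|A_{\mathcal I}^\top A_{\mathcal I}\|_F\|B_{\mathcal J}^\top B_{\mathcal J}\|_F.$$

Each index belongs to $\mathcal I$ with probability at most $m/p'$. Thus both $E\operatorname{tr}(A_{\mathcal I}^\top A_{\mathcal I})$ and $E\|A_{\mathcal I}^\top A_{\mathcal I}\|_F^2$ are at most $mk/p'$. It follows that

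$$E\|A_{\mathcal I}^\top A_{\mathcal I}\|_F\le(mk/p')\wedge(mk/p')^{1/2},$$

and the same holds for $B$. By independence, the total is at most $M^{1/2}\sigma^{-4}$ times

$$\sum_{m=1}^{p'}\min\Big\{\frac{k^2}{p'^2},\frac{k}{mp'}\Big\}\le\int_0^{p'}\min\Big\{\frac{k^2}{p'^2},\frac{k}{xp'}\Big\}dx=\frac{k(1+\log k)}{p'}.\qquad∎$$

The last lemma handles pairs just below the detection threshold.

**Lemma 4.** *Assume the conditions of Theorem 1 with $0<\lambda<\infty$. Fix $\lambda_1>\lambda$, $d$ and $C_0$, and put $\tau=k^2/(\lambda_1p)$. Let $|S|\le d$. Let $\nu$ be supported on free pairs with $w_e\le\tau$, and suppose that $\nu(e)\le C_0/p$ and $\sum_e\nu(e)\le C_0$. Then*

$$\Big\|\sum_e\nu(e)(Q_{S\cup\{e\}}-Q_S)\Big\|_1\to0,$$

*uniformly over the design, $S$ and $\nu$.*

*Proof.* Fix $\lambda_2\in(\lambda,\lambda_1)$. Put $\tau'=k^2/(\lambda_2p)$ and $\tilde w_e=\|\tilde u_i\|^2\|\tilde v_j\|^2$. By (S4), $\tilde w_e\ge w_e$, and the sum over free pairs satisfies

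$$\sum_e(\tilde w_e-w_e)\le k^2-(k-d)^2\le2dk.$$

Hence at most $2dk/(\tau'-\tau)=O(p/k)$ pairs in the support have $\tilde w_e>\tau'$. Their mass is $O(1/k)$, so we discard them.

Let $\Delta$ correspond to a remaining signed pair. Since $\kappa n\tau'^\ell=4(\lambda_n/\lambda_2)^\ell\log k$, (S1) and (S3) give a fixed $\epsilon\in(0,1)$ such that, for large $p$,

$$nE_0\Delta^2\le4(1-\epsilon)\log k.$$

Choose $q\in(2,3]$ with $(q-1)\rho^2<1$. Gaussian hypercontractivity (Nelson (1973)) states that $\|f\|_{L^q}^2\le\sum_j(q-1)^j\|f_j\|_{L^2}^2$, where $f_j$ is the Hermite component of degree $j$. As $|c_{ab}|\le\rho^{a+b}$, this gives $\|\Delta\|_{L^q}^2=O(\tau^\ell)$. Therefore $nE_0|\Delta|^q=o(\log k)$.

For $x\ge-1$,

$$(1+x)^{1+\epsilon}\le1+(1+\epsilon)x+\tfrac12\epsilon(1+\epsilon)x^2+C|x|^q.$$

Indeed, the Taylor remainder is nonpositive for $x\ge0$ and is $O(|x|^3)$ on $[-1,0]$. Consequently $E_0L_{\mathbf e}^{1+\epsilon}\le k^{2\epsilon(1-\epsilon^2)+o(1)}$. With $\Lambda=k^{2-\epsilon^2}$, we obtain

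$$E_0L_{\mathbf e}\mathbb I\{L_{\mathbf e}>\Lambda\}\le\Lambda^{-\epsilon}E_0L_{\mathbf e}^{1+\epsilon}\le k^{-\epsilon^3+o(1)}.\tag{S7}$$

Let $\bar\nu=\sum_e\nu(e)$ and $V=\sum_{\mathbf e}\nu(\mathbf e)L_{\mathbf e}\mathbb I\{L_{\mathbf e}\le\Lambda\}$. By (S7), $E_0V=\bar\nu-o(1)$. To bound $E_0V^2$, call $e$ and $e'$ *close* if

$$|\tilde u_i^\top\tilde u_{i'}|\,|\tilde v_j^\top\tilde v_{j'}|>\tau/\log^2k.$$

By (S4), at most $k^2\tau^{-2}\log^4k$ ordered pairs $(e,e')$ are close. Their $\nu\otimes\nu$ mass is $O(k^{-2}\log^4k)$. The expected product of two truncated likelihood ratios is at most $\Lambda$. Close pairs therefore contribute $O(k^{-\epsilon^2}\log^4k)=o(1)$.

For all other pairs, (S3) gives

$$E_0L_{\mathbf e}L_{\mathbf e'}\le\exp(n\chi\tau^\ell/\log^2k)=1+o(1).$$

Thus $E_0V^2\le\bar\nu^2+o(1)$, and so $E_0|V-\bar\nu|\to0$. Combining this with (S7) and Lemma 2 proves the claim. ∎

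### S4. Proofs of Theorem 1 and Corollary 1

*Proof of (4.1).* The quantity $\beta^*_{n,k}$ is nondecreasing in $n$ and lies in $[\alpha,1]$. It therefore suffices to treat $0<\lambda<\infty$.

Let $\alpha_k=o(1)$ be the size bound of Proposition 1. Use $\phi_D$, and when it accepts, reject with probability $\alpha-\alpha_k$. This test has level $\alpha$. Applying (4.2) and letting $\lambda'\uparrow\lambda$ gives $\liminf\beta^*_{n,k}\ge1-(1-\alpha)e^{-\lambda}$.

For the converse, put the uniform prior on $\theta$ and condition on the design. Fix $\lambda_1>\lambda$ and let $\tau=k^2/(\lambda_1p)$. Since $n\tau^\ell=O(\log k)$, we can fix $\delta\in(0,1)$ such that $z=\sigma^{-4}\delta\tau$ satisfies $n\chi z^\ell\le\log k$. Partition $[p]^2$ into

$$\mathcal W=\{w_e\le\delta\tau\},\qquad \mathcal M=\{\delta\tau<w_e\le\tau\},\qquad \mathcal H=\{w_e>\tau\}.$$

The weights sum to $k^2$, so $|\mathcal H|\le\lambda_1p$ and $|\mathcal M|\le\lambda_1p/\delta$. Fix an integer $d_0\ge1$, and let

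$$\mathcal E=\{\pi\cap\mathcal H=\varnothing,\ |\pi\cap\mathcal M|\le d_0\}.$$

*Step 1: the probability of $\mathcal E$.* Each row or column of $[p]^2$ contains at most $k/\tau=\lambda_1p/k$ members of $\mathcal H$. Counting ordered tuples of disjoint pairs shows that the $j$th factorial moment of $|\pi\cap\mathcal H|$ is $(|\mathcal H|/p)^j+O(1/k)$, for each fixed $j$. Along any sequence of designs for which $|\mathcal H|/p$ converges, this count is therefore asymptotically Poisson with mean at most $\lambda_1$. Markov's inequality for $|\pi\cap\mathcal M|$ now gives, uniformly over designs,

$$P(\mathcal E)\ge e^{-\lambda_1}-\frac{\lambda_1}{\delta d_0}-o(1).\tag{S8}$$

*Step 2: removing the pairs in $\mathcal W$.* By (S5), Lemma 3 applies with $M=kz^{-2}$. Its bound is then $O(k^{-1/2}\log k)$. For each $d\le d_0$, there are $O(p^d)$ matchings $S\subset\mathcal M$ of size $d$, and $P(\pi\supset S)\le(2/p)^d$. Summing over them gives

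$$\big\|E\,\mathbb I_{\mathcal E}(Q_\pi-Q_{\pi\cap\mathcal M})\big\|_1=O(k^{-1/2}\log k).\tag{S9}$$

*Step 3: removing the pairs in $\mathcal M$.* Fix $1\le d\le d_0$. On the event $\mathcal E\cap\{|\pi\cap\mathcal M|=d\}$, list $\pi\cap\mathcal M$ in random order. For $m\le d$, let $\omega_m(e_1,\ldots,e_m)$ be the probability that this event occurs and the list begins with $e_1,\ldots,e_m$. Then $\omega_m\le(2/p)^m$. The contribution of this event to $E\,\mathbb I_{\mathcal E}(Q_{\pi\cap\mathcal M}-Q_\varnothing)$ is

$$\sum_{m=1}^d\ \sum_{e_1,\ldots,e_m}\omega_m(e_1,\ldots,e_m)\big(Q_{\{e_1,\ldots,e_m\}}-Q_{\{e_1,\ldots,e_{m-1}\}}\big).$$

For each of the $O(p^{m-1})$ choices of $e_1,\ldots,e_{m-1}$, apply Lemma 4 to $\nu=p^{m-1}\omega_m(e_1,\ldots,e_{m-1},\cdot)$. The sum over $e_m$ has norm $o(p^{1-m})$, uniformly. Together with (S9), this yields

$$\big\|E\,\mathbb I_{\mathcal E}(Q_\pi-Q_\varnothing)\big\|_1\to0.\tag{S10}$$

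*Step 4: conclusion.* Let $\alpha(A,B)$ be the conditional rejection probability of a test under $Q_\varnothing$. By (S10), its conditional acceptance probability under the prior is at least $P(\mathcal E)\{1-\alpha(A,B)\}-o(1)$. Use (S8) with $d_0$ large, and average over the design, noting that $E\alpha(A,B)\le\alpha$. This gives

$$\liminf(1-\beta^*_{n,k})\ge(1-\alpha)\Big(e^{-\lambda_1}-\frac{\lambda_1}{\delta d_0}\Big).$$

Let $d_0\to\infty$ and then $\lambda_1\downarrow\lambda$. ∎

*Proof of Corollary 1.* By (S5) with $z=1$, Lemma 3 applies with $\mathcal W=[p]^2$, $S=\varnothing$ and $M=e^{n\chi}$. Its bound tends to zero if $n=o(\log p)$.

If $n/\log p\to\infty$, use only $\lfloor p^{1/2}/b_p\rfloor$ projections, where $b_p=(n/\log p)^{1/(4\ell)}\wedge p^{1/4}$. Theorem 1 then applies with $\lambda=\infty$. ∎

### S5. Proof of Theorem 2

Call $(i,s,t)$ a *hit* if $A_{si}B_{t,\pi(i)}\ne0$.

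*Cases (i) and (ii).* In both cases, $k^2p\gamma_1\gamma_2=C$, and $k\gamma_1$ and $k\gamma_2$ tend to zero. Independently for each $i$, a hit occurs with probability $\{C+o(1)\}/p$. Some hit therefore occurs with probability tending to $1-e^{-C}$. Choose $C$ so that $e^{-C}<(1-\beta)/2$.

The probability that two hits share the same $(s,t)$ is at most $k^2(p\gamma_1\gamma_2)^2\to0$. Outside this event, the normalized projections at a hit have law (S2), with

$$u^2=\frac{A_{si}^2}{\sum_jA_{sj}^2},\qquad v^2=\frac{B_{t,\pi(i)}^2}{\sum_jB_{tj}^2}.$$

Conditionally on a specified hit, $\gamma_1pu^2$ and $\gamma_2pv^2$ converge in distribution to positive finite variables. The expected number of hits is $C$. We can thus fix $\delta>0$ such that, with limiting probability at least $1-(1-\beta)/2$, both quantities lie in $[\delta,1/\delta]$ at every hit.

At such a hit, $\psi(u^2,v^2)\to0$. In case (i), a term with $b=\ell$ gives $\psi(u^2,v^2)\ge c(k^2/p)^\ell$ for some $c>0$. In case (ii), a term with $a+b=r$ gives $\psi(u^2,v^2)\ge c(k^2/p)^{r/2}$. Lemma 1 applies with $C'=5/c$.

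*The converse.* Write $\gamma=\gamma_1=\gamma_2$. If $\gamma\le1/(kp^{1/2}\log p)$, a hit has probability at most $k^2p\gamma^2\to0$. Without a hit, the projected sample has its null law, which proves the claim in this case.

Otherwise, put $R=2\gamma k+16\log p$. Then

$$\frac R{\gamma p}\le\frac{18k\log^2p}{p^{1/2}}\le18p^{-\epsilon}\log^2p.$$

A column $\zeta$ of $A$ satisfies $Ee^{\|\zeta\|^2/4}\le e^{\gamma k/2}$, so $P(\|\zeta\|^2>R)\le p^{-4}$. By symmetry and the Cauchy–Schwarz inequality,

$$E\,\zeta\zeta^\top\mathbb I\{\|\zeta\|^2\le R\}=\gamma'I_k,\qquad \gamma'\ge\gamma-(3\gamma)^{1/2}p^{-2}\ge\gamma/2.$$

We use the matrix Chernoff bound (Tropp (2012)). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with mean $\mu I_k$. Its least eigenvalue is below $\mu/2$ with probability at most $ke^{-\mu/(8R)}$. Hence, with probability tending to one, $AA^\top\succeq(\gamma p/4)I_k$ and every column of $A$ has squared norm at most $R$. The same holds for $B$.

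On this event, orthonormalizing the rows gives

$$\max_{i,j}\big(\|u_i\|^2\vee\|v_j\|^2\big)\le\frac{4R}{\gamma p}\le\sigma^2z,\qquad z=\frac{72k\log^2p}{\sigma^2p^{1/2}}\to0.$$

By (4.3), $nz^r=O(1)$. By (S6), Lemma 3 applies with $\mathcal W=[p]^2$, $S=\varnothing$ and $M=O(z^{-4})$. Therefore

$$\|EQ_\pi-Q_\varnothing\|_1=O\Big(\frac{1+\log k}{k\log^4p}\Big)\to0.$$

Averaging over the design completes the proof. ∎

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory 66*, 6297–6302.

Andoni, A., H. L. Nguyen, Y. Polyanskiy, and Y. Wu (2013). Tight lower bound for linear sketches of moments. arXiv:1306.6295.

Bai, Z. and T. Hsing (2005). The broken sample problem. *Probability Theory and Related Fields 131*, 528–552.

Chakraborty, S. and X. Zhang (2021). A new framework for distance and kernel-based metrics in high dimensions. *Electronic Journal of Statistics 15*, 5455–5522.

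Charikar, M., K. Chen, and M. Farach-Colton (2002). Finding frequent items in data streams. *Proceedings of ICALP*.

Chen, Y. and W. Xu. A kernel independence test using projection-based measure in high-dimension. *Statistica Sinica*, doi:10.5705/ss.202022.0366.

Cung, R. D. H., A. Girish, and E. Telatar (2026). On the optimality of truncation among binary linear sketches. arXiv:2611.03979.

Dagan, Y. and O. Shamir (2018). Detecting correlations with little memory and communication. arXiv:1803.01420.

Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Dasarathy, G., P. Shah, B. N. Bhaskar, and R. Nowak (2013). Sketching sparse matrices. arXiv:1303.6544.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

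Gretton, A., K. Fukumizu, C. Teo, L. Song, B. Schölkopf, and A. Smola (2007). A kernel statistical test of independence. *Advances in Neural Information Processing Systems 20*.

Huang, C. and X. Huo (2017). A statistically and numerically efficient independence test based on random projections and distance covariance. arXiv:1701.06054.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics 6*, 47–69.

Jiao, S., Y. Wu, and J. Xu (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis 12*, 211–227.

Ramdas, A., D. Isenberg, A. Singh, and L. Wasserman (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics 35*, 2769–2794.

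Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. *The Annals of Statistics 48*, 3366–3394.

Zhu, L., K. Xu, R. Li, and W. Zhong (2017). Projection correlation between two random vectors. *Biometrika 104*, 829–843.
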